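# When Does Self-Awareness Defeat Persuasion in Team Formation? A Weighted-Mean Dichotomy

Claude

*Autonomous unpublished manuscript*

A principal who observes agents' abilities can try to improve the teams they form by sending a public signal. Hssaine and Banerjee showed that, for pairs and two ability levels, this is futile once agents know their own ability and must be willing to participate. They left richer types and partial self-knowledge open. We determine exactly when the impossibility holds, for any finite type space, team size and form of self-knowledge. We assume a common increasing utility and stochastically ordered clusters of at least two teams each. For self-aware agents, signaling is futile if and only if team utility is a *weighted mean* of the members' qualities. For every other utility, some public scheme makes every type of every agent strictly better off and induces a unique stable partition. The gain can be made linear in the number of agents when teams are pairs, and for almost every utility when there are three or more ability levels. For pairs with i.i.d. types from a fixed set, we compute an exactly optimal scheme in polynomial time; with two ability levels and concave utility, we solve the partial-awareness problem in closed form for large populations. As in the original model, agents draw no inference from one another's willingness to deviate.

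## 1 Introduction

An instructor lets her students choose their own project partners. She has graded a placement test and may publish any summary of the results. Each student also has a good idea of how well she did herself. A strong student will therefore distrust an announcement meant to produce balanced teams, and will not accept a disclosure policy that serves her worse than silence. Is there anything useful to announce that every student would agree to hear?

Hssaine and Banerjee [1] formalized this as a problem of Bayesian persuasion. Their main conclusion is that the answer turns on self-awareness. Agents who do not know their own ability can be steered toward efficient teams. If they do know it, no acceptable policy beats random matching. Their analysis has two ability levels and treats only these two extremes.

We show that the impossibility is a property of one narrow family of utility functions. Mixing two ability levels transfers utility from the stronger to the weaker at some exchange rate. With two levels and teams of two, this is the only available trade, and somebody must lose from it. With three levels there are three such trades. Unless their rates are consistent, a combination of them benefits everyone. The rates are consistent exactly when utility is a weighted mean. The remaining difficulty is to carry out the trades using information alone, when any group of agents is free to leave and form its own team.

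### 1.1 Overview of Model and Results

There are $n$ agents with independent types from a finite set, who form teams of size $a$. Teammates share a utility that increases in each member's ability. The principal sees the types. Each agent sees a private *cue* about her own type, which may reveal everything, nothing, or anything in between. The principal commits to a public signaling scheme. It must induce stable teams, and no agent, whatever her cue, may expect to lose from it.

Our results are the following.

1. **A dichotomy (Theorem 1).** Suppose agents belong to stochastically ordered clusters, each filling at least two teams. Welfare can be raised unless utility is a weighted mean whose weight function is a positive combination of the cue likelihoods. In that exceptional case it cannot. The criterion involves neither the priors nor $n$.

2. **Linear gains (Theorem 2).** Under an irreducibility condition, all but a bounded number of agents gain a constant amount. This holds for arbitrary independent priors bounded away from zero and any stable no-information outcome. The condition is met by every pair utility that is not a weighted mean. For any team size, it is met by almost every utility on three or more ability levels.

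3. **Optimal schemes (Theorem 3).** For pairs with i.i.d. types, stability costs nothing beyond participation. An optimal scheme announces only the matching, and for a fixed type space it is computable in polynomial time. In a threshold task with $m$ ability levels and self-aware agents, it recovers at least a fraction $1-3/(m+1)$ of the first-best gain as $n\to\infty$.

4. **Partial awareness (Theorem 4).** Take pairs, i.i.d. types, two ability levels and strictly concave utility. If the principal cannot see the cues, she obtains either the first-best or nothing, according to a likelihood-ratio threshold. If she can, we give her limiting gain in closed form. This confirms a conjecture of [1, Section 6].

Every increasing pair utility on two ability levels is a weighted mean, so the dichotomy contains the impossibility theorem of [1] for pairs. The extension to larger teams stated in [1, Section 5.2] does not hold (Example 2).

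### 1.2 Related work

The closest work is [1], whose model and stability notion we follow. That paper reduces signals to rankings by posterior mean ability. We do not use this reduction. When utility is not additive, the value of a partner also depends on posterior correlations, and our schemes rely on them.

Bayesian persuasion is due to Kamenica and Gentzkow [2], and Kolotilin et al. [3] study a single privately informed receiver. Ostrovsky and Schwarz [4] study disclosure by schools in a matching market. Shaki, Gan and Kraus [5] give algorithms and hardness results for inducing stable bipartite matchings. Their states are listed explicitly and their agents start without private information. Here the state space is exponential, and the agents' private information is the subject of study.

Another line of work asks what stability should mean under asymmetric information [6,7,8]. In [7,8], agents learn from the fact that others wish to block. As in [1], ours do not.

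Several of our tools are classical. Type-dependent welfare weights characterize interim efficiency in Holmström and Myerson [9]. Means with weight functions go back to Bajraktarević [10]. We also use Hoeffding's decomposition [11], the top-coalition argument of Banerjee, Konishi and Sönmez [12], and symmetrization of i.i.d. persuasion problems as in Dughmi and Xu [13].

## 2 Preliminaries

### 2.1 Basic Setup

Let $a\ge2$ divide $n$. A *coalition* is a set of $a$ agents, and a *partition* divides the agents into coalitions, called teams.

Agent $i$ has a type $\theta_i$ in a finite set $\Theta$, drawn independently from a full-support prior $\mu_i$. Each type has a real *ability* $x(\theta)$, and at least two abilities occur. Each member of a team $T$ receives $u(\theta_T)$. The function $u:\Theta^a\to\mathbb R$ is symmetric, depends only on abilities, and is strictly increasing in each of them. *Welfare* is the expected sum of utilities.

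**Information structure.** Agent $i$ privately observes a cue $s_i$ from a finite set $S$. Given the types, cues are independent and $\mathbb P[s_i=s\mid\theta]=\ell_s(\theta_i)$, where no $\ell_s$ is identically zero. Write $w_i(s)=\mathbb P[s_i=s]>0$. Three cases are worth naming.

- Agents are *self-agnostic* if there is a single cue.
- They are *self-aware* if the cue equals the type.
- Cues are *visible to the principal* if the cue is a function of the type. For example, a type may be an ability–cue pair.

Awareness enters our criterion through the two cones

$$\mathcal C=\Big\{\sum_s c_s\ell_s: c\ge0,\ c\neq0\Big\},\qquad \mathcal C^\circ=\Big\{\sum_s c_s\ell_s: c_s>0\text{ for all }s\Big\}.$$

**Information disclosure.** A *scheme* is a randomized map from type profiles to a finite set of public signals. Its randomness is independent of the cues, and agents send no reports. Each signal $\sigma$ recommends a partition $M_\sigma$, in which agent $i$'s team is $M_\sigma(i)$. We write $\emptyset$ for the uninformative signal.

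### 2.2 Solution Concept

After signal $\sigma$ and cue $s$, agent $i$ values a coalition $T\ni i$ at

$$V_i(T\mid\sigma,s)=\mathbb E[u(\theta_T)\mid\sigma,s_i=s]=\frac{\mathbb E[\ell_s(\theta_i)u(\theta_T)\mid\sigma]}{\mathbb E[\ell_s(\theta_i)\mid\sigma]}.\tag{1}$$

**Definition 1.** A coalition $T$ *blocks* a partition $M$ after $\sigma$ if, for some cue profile of positive conditional probability, every $i\in T$ has $V_i(T\mid\sigma,s_i)>V_i(M(i)\mid\sigma,s_i)$. A partition is *stable* after $\sigma$ if no coalition blocks it. A scheme is stable if $M_\sigma$ is stable after every $\sigma$.

This covers the blocking pairs and single-member replacements of [1], along with every other coalition.

The *baseline* is a partition $M_\emptyset$ that is stable without information. Let $U_i^\emptyset(s)=V_i(M_\emptyset(i)\mid\emptyset,s)$. Under a scheme, let $U_i(s)$ be agent $i$'s expected utility given cue $s$, so that

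$$w_i(s)U_i(s)=\mathbb E\big[\ell_s(\theta_i)\,u(\theta_{M_\sigma(i)})\big].\tag{2}$$

**Definition 2.** A scheme is *Pareto improving* if $U_i(s)\ge U_i^\emptyset(s)$ for all $i$ and $s$. It is *strictly* Pareto improving if all these inequalities are strict.

This is the constraint used to prove the impossibility theorem of [1]. The program displayed in that paper imposes it separately after every signal. Our negative results need only Definition 2. The schemes of Theorems 2–4 also meet the signal-by-signal version, while the scheme of Theorem 1 need not.

A population is *clustered* if it splits into $K\ge1$ clusters such that:

- agents in a cluster share a prior, and each cluster size is a multiple of $a$;
- the clusters' ability distributions are distinct and totally ordered by first-order stochastic dominance.

The baseline then forms teams within clusters. It is stable because, in any coalition, a member of the strongest cluster present gains nothing.

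### 2.3 Classes of utility functions

**Definition 3.** The utility $u$ is a *weighted mean* with weight $\lambda:\Theta\to(0,\infty)$ if, for some $q:\Theta\to\mathbb R$,

$$u(\theta_1,\dots,\theta_a)=\frac{\sum_r\lambda(\theta_r)q(\theta_r)}{\sum_r\lambda(\theta_r)}.$$

For any $\lambda:\Theta\to\mathbb R$, put $u_\lambda(\theta)=\big(\sum_r\lambda(\theta_r)\big)u(\theta)$. Call a function on $\Theta^a$ *additive* if it has the form $\sum_r\varphi(\theta_r)$.

**Lemma 1.** If $\lambda\ge0$ is nonzero and $u_\lambda$ is additive, then $\lambda>0$ and $u$ is a weighted mean with weight $\lambda$. The weight of a weighted mean depends only on ability and is unique up to scale.

A *direction* is a symmetric function $H:\Theta^a\to\mathbb R$ whose one-coordinate marginals vanish. It describes a change in the distribution of team compositions that leaves the population fixed. Its *gain* at cue $s$ is

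$$G_s(H)=\sum_{\theta\in\Theta^a}H(\theta)\,\ell_s(\theta_1)\,u(\theta).$$

**Lemma 2.**

(i) Some direction has nonnegative gains, not all zero, if and only if $u$ is not a weighted mean with weight in $\mathcal C^\circ$.

(ii) Some direction has all gains positive if and only if $u$ is not a weighted mean with weight in $\mathcal C$.

Both lemmas are proved in Appendix C.

## 3 When Signaling Helps

**Theorem 1.** Consider a clustered population in which every cluster has at least $2a$ agents.

(i) Some stable, Pareto improving scheme has higher welfare than the baseline if and only if $u$ is not a weighted mean with weight in $\mathcal C^\circ$.

(ii) Some stable scheme is strictly Pareto improving if and only if $u$ is not a weighted mean with weight in $\mathcal C$.

In both cases the scheme can be chosen so that, after each signal, the recommended partition is the only stable one.

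### 3.1 Weighted means

The negative direction is a conservation law. It uses neither stability nor clustering.

**Proposition 1.** Let $u$ be a weighted mean with weight $\lambda=\sum_sc_s\ell_s$. For all priors and every scheme,

$$\sum_i\sum_s c_s\,w_i(s)\big(U_i(s)-U_i^\emptyset(s)\big)=0.$$

*Proof.* For every type profile and every partition $M$,

$$\sum_i\lambda(\theta_i)u(\theta_{M(i)})=\sum_{T\in M}u_\lambda(\theta_T)=\sum_i\lambda(\theta_i)q(\theta_i).$$

The right side does not depend on $M$. Take expectations under the scheme and under the baseline, apply (2), and subtract. ∎

If $\lambda\in\mathcal C$, this rules out a strict Pareto improvement. If $\lambda\in\mathcal C^\circ$, it forces a Pareto improving scheme to leave every $U_i(s)$ unchanged.

### 3.2 All other utilities

**Example 1.** Let self-aware agents have abilities $0,1,2$. Let a pair with total ability $0,1,2,3,4$ earn $0,4,7,9,10$, respectively. Replacing two homogeneous pairs by two mixed pairs changes the total payoffs of the three types in the following proportions.

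| Abilities mixed | Type 0 | Type 1 | Type 2 |
|---|---|---|---|
| 0 and 1 | $4$ | $-3$ | $0$ |
| 1 and 2 | $0$ | $2$ | $-1$ |
| 0 and 2 | $7$ | $0$ | $-3$ |

Each trade has a loser. But 18 units of the first, 28 of the second and $-10$ of the third give $(2,2,2)$.

The next lemma shows that a small multiple of *any* trade can be carried out through information.

**Lemma 3.** Under the hypotheses of Theorem 1, let $H$ be any direction. For all sufficiently small $\varepsilon>0$ there is a scheme whose recommendation is always the unique stable partition, and for which

$$w_i(s)\big(U_i(s)-U_i^\emptyset(s)\big)=\varepsilon G_s(H)\qquad\text{for all }i,s.$$

The full proof is in Appendix A.

*Proof outline.* The principal first tilts her choice of partition so that the types within each team are correlated according to $\varepsilon H$. This alone can be unstable when $a\ge3$. Part of a team may keep the correlation it likes and replace the remaining members.

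She therefore also announces a ranking of the teams, correlated with ability at scale $\sqrt\varepsilon$. In any other coalition, a member of the highest-ranked team represented loses order $\sqrt\varepsilon$ through the ranking and recovers at most order $\varepsilon$ through correlation. The ranking enters the signal probabilities linearly, so its effect on expected payoffs cancels exactly. ∎

*Proof of Theorem 1.* Necessity follows from Proposition 1. For sufficiency, apply Lemma 3 to the direction given by Lemma 2. Welfare rises by $n\varepsilon\sum_sG_s(H)>0$. ∎

### 3.3 Self-aware agents

**Corollary 1.** Under the hypotheses of Theorem 1, suppose cues are visible to the principal. Exactly one of the following holds.

(a) The utility is a weighted mean and each agent's cue determines her weight. No Pareto improving scheme changes any $U_i(s)$.

(b) Some stable scheme is strictly Pareto improving.

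For self-aware agents, (a) holds exactly when $u$ is a weighted mean.

*Proof.* The $\ell_s$ are the indicators of a partition of $\Theta$. A positive function therefore lies in $\mathcal C$, or equivalently in $\mathcal C^\circ$, exactly when it is a function of the cue. Apply Theorem 1 and Proposition 1. ∎

The criterion is easy to check. For pairs and abilities $x<y$, define the exchange rate

$$e(x,y)=\frac{u(x,y)-u(x,x)}{u(y,y)-u(x,y)}.$$

Definition 3 says that $e(x,y)=\lambda(y)/\lambda(x)$. So $u$ is a weighted mean if and only if $e(x,y)e(y,z)=e(x,z)$ for all $x<y<z$. With two abilities there is nothing to check, which explains the impossibility theorem of [1].

With two abilities and larger teams, write $u(j)$ for the utility of a team with $j$ strong members. The weighted means are the ratios of two affine functions of $j$ with positive denominator. They form a three-parameter family in a space of dimension $a+1$, so they are exceptional as soon as $a\ge3$.

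## 4 Linear Gains under Arbitrary Priors

The gain in Lemma 3 may shrink as $n$ grows. We now obtain a constant gain per agent, and we drop the clusters.

**Definition 4.** The utility $u$ is *irreducible* if there is no $\lambda\in\mathcal C$ for which $u_\lambda$ is a sum of functions that each omit one of the $a$ arguments.

**Proposition 2.**

(i) For pairs, $u$ is irreducible if and only if it is not a weighted mean with weight in $\mathcal C$.

(ii) Fix $a$ and a set of at least three abilities. Outside a set of Lebesgue measure zero, every utility is irreducible, whatever the cues.

The proof is in Appendix C.

**Theorem 2.** Let $u$ be irreducible and let $\kappa>0$. There are $c>0$ and $n_0$, depending only on $u$, $(\ell_s)$ and $\kappa$, with the following property. For all $n$, all priors with $\mu_i(\theta)\ge\kappa$ and every stable baseline, some stable scheme satisfies

$$V_i(M_\sigma(i)\mid\sigma,s)\ge U_i^\emptyset(s)+c\qquad\text{for all }\sigma,s,$$

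for all but at most $n_0$ agents. The remaining agents keep their baseline values.

The scheme announces one bit for every two teams. The bit reveals nothing about any set of fewer than $a$ agents.

*Proof.* **The direction.** Let $\mathcal Z$ be the space of functions on $\Theta^a$ that sum to zero along each single coordinate. Its orthogonal complement consists of the sums of functions that omit an argument. Since $\mathcal Z$ is closed under permuting coordinates, a symmetric function orthogonal to the symmetric members of $\mathcal Z$ is orthogonal to all of $\mathcal Z$.

Apply Gordan's theorem and identity (5), both in Appendix C, to the symmetric members of $\mathcal Z$. By irreducibility there is a symmetric $H\in\mathcal Z$ with $G_s(H)\ge1$ for every $s$. Fix $\varepsilon>0$ with $4\varepsilon\max|H|<\kappa^a$.

**Pairing teams.** The value $V_i(T\mid\emptyset,s)$ is uniformly continuous in the members' priors on the compact set $\{\mu\ge\kappa\}$. Divide this set into finitely many cells, so small that moving all $a$ priors within their cells changes any such value by at most $\varepsilon/2$.

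Label each baseline team by the multiset of its members' cells, and pair up teams with equal labels. At most one team per label is left over, which defines $n_0$. Leftover teams are kept as they are.

**The signal.** For paired teams $T_1,T_2$, exchange two agents from the same cell to obtain teams $T_3,T_4$. Put

$$h_T=\frac{H(\theta_T)}{\prod_{j\in T}\mu_j(\theta_j)},\qquad g=h_{T_1}+h_{T_2}-h_{T_3}-h_{T_4}.$$

Recommend $T_1,T_2$ with probability $(1+\varepsilon g)/2$, and $T_3,T_4$ otherwise. Do this independently for each pair of teams. Since $\mathbb Eg=0$, the posterior density relative to the prior is the product of the factors $1\pm\varepsilon g$.

Integrating out any member of $T$ annihilates $h_T$. Hence every individual marginal is unchanged, and for every coalition $R\ni i$, (1) gives

$$V_i(R\mid\sigma,s)=V_i(R\mid\emptyset,s)+\xi_R\,\varepsilon\,G_s(H)/w_i(s).$$

Here $\xi_R=1$ if $R$ is a recommended team among some quadruple $T_1,\dots,T_4$. It is $-1$ if $R$ is one of the other two teams of a quadruple, and $0$ otherwise.

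An agent in a paired team always has teammates from the same cells as in the baseline. She therefore gains at least $c=\varepsilon-\varepsilon/2$.

**Stability.** Suppose $R$ blocks at some cue profile. Then $R$ is not recommended, so $\xi_R\le0$. Every $i\in R$ then has

$$V_i(R\mid\emptyset,s_i)\ge V_i(R\mid\sigma,s_i)>V_i(M_\sigma(i)\mid\sigma,s_i)\ge U_i^\emptyset(s_i).$$

So $R$ blocks the baseline, a contradiction. ∎

**Example 2.** Take self-aware agents with two abilities, $a=4$, and

$$(u(0),\dots,u(4))=(0,10,19,26,32).$$

This utility is strictly concave and $ju(j)$ is strictly convex. It is thus discrete regular in the sense of [1, Section 5.2]. (We read that condition with $k_1>k_2+1$, since its two sides coincide when $k_1=k_2+1$.)

The fourth difference of $u_\lambda(j)=(j\lambda_1+(4-j)\lambda_0)u(j)$ equals $4(\lambda_0+\lambda_1)$. It would vanish if $u_\lambda$ were a sum of functions omitting an argument, so $u$ is irreducible. Theorem 2 then gives a stable Pareto improvement of linear size, contrary to the claim in [1] for larger teams. The argument there examines one exchange at a time and misses combinations like that of Example 1.

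## 5 The Optimal Policy for a Single Cluster

Now let all agents have prior $\mu$. The *team law* of a scheme is the distribution of the types of a uniformly chosen team, listed in random order. It belongs to the set $\Pi$ of symmetric distributions on $\Theta^a$ with marginals $\mu$. Consider the linear program

$$\Gamma=\max_{\pi\in\Pi}\ \sum_sG_s(\pi-\mu^{\otimes a})\quad\text{subject to}\quad G_s(\pi-\mu^{\otimes a})\ge0\ \text{ for all }s.\tag{3}$$

Its size does not depend on $n$. Let $\Gamma_n$ be the largest welfare gain per agent over all Pareto improving schemes, stable or not.

**Theorem 3.** For i.i.d. types, $\Gamma_n$ is attained by a Pareto improving scheme that announces only the partition and has the following properties.

(i) For fixed $\Theta$ and $a$ and rational data, it is computable in polynomial time. Moreover $(1-O(n^{-1/2}))\Gamma\le\Gamma_n\le\Gamma$, with a constant depending only on $\mu$ and $a$.

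(ii) If $a=2$, it is stable, and hence optimal among stable Pareto improving schemes.

(iii) For any $a$, no coalition is strictly preferred by all its members at all their cues. In particular, for self-agnostic agents it is stable and attains the first-best.

The full proof is in Appendix B.

*Proof outline.* Symmetrizing a scheme and announcing only the partition preserves both welfare and participation. For pairs, an agent's average value over all possible partners then equals her baseline value. If her recommended partner is worth at least that average, the other agents, who all look alike, are worth at most the average. So participation implies stability.

For larger teams, the population can be tiled with copies of any coalition. A coalition preferred at all cues would thus give a better scheme. ∎

**Example 3.** Let self-aware agents have abilities uniform on $\{0,\dots,L\}$, and let $m=L+1$. Pairs face a threshold task with a small bonus:

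$$u(x,y)=\min\{x+y,L\}+(x+y)/m^2.$$

The bonus has the same mean under every team law. In the limit, the first-best pairs $x$ with $L-x$. Its gain over random matching is $\mathbb E(L-x-y)^+=(m^2-1)/(6m)$.

Now pair $x$ with $L-x$ only for $0<x<L$, and match types $0$ and $L$ at random among themselves. These two types have utilities affine in the partner's ability, so they keep their baseline values. Every other type gains at least $1/m-L/(2m^2)>0$. The law is therefore feasible in (3), and it falls short of the first-best by $L/(2m)$.

By Theorem 3, stable Pareto improving schemes recover at least a fraction $1-3/(m+1)$ of the first-best gain as $n\to\infty$. This is zero for $m=2$ and tends to one as $m$ grows.

## 6 Partially Aware Agents

We return to pairs with two abilities and i.i.d. types. Normalize a strictly concave utility as

$$u(0,0)=0,\qquad u(0,1)=1,\qquad u(1,1)=1+\gamma,\qquad 0<\gamma<1.$$

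Let $p$ be the prior probability of high ability. Let $P_s$ be that probability given cue $s$, and let $P$ be its value at a random cue.

**Theorem 4.** In this setting, the following hold.

(i) Suppose the principal sees abilities only, so $\Theta=\{0,1\}$. If $\gamma\ell_s(1)\le\ell_s(0)$ for every cue, a stable Pareto improving scheme attains the first-best for every $n$. Otherwise no Pareto improving scheme raises welfare.

(ii) Suppose she also sees the cues. The optimal gain per agent from a stable Pareto improving scheme converges to $(1-\gamma)t^*$, where

$$t^*=\min\Big\{(1-p)^2,\ \mathbb E\min\Big\{pP,\frac{(1-p)(1-P)}{\gamma}\Big\}\Big\}.$$

*Proof.* Under any team law, the probabilities of a high–high pair and a low–low pair are $p^2-t$ and $(1-p)^2-t$ for some $t$. The gain per agent is $(1-\gamma)t$.

(i) The gain at cue $s$ is $t(\ell_s(0)-\gamma\ell_s(1))$. If one of these coefficients is negative, participation forces $t\le0$. Otherwise every team law with $t\ge0$ satisfies participation, including the first-best. Theorem 3 supplies stability.

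(ii) By Theorem 3 it suffices to solve (3). Write $w_s$ for the probability of cue $s$. Let $w_spP_s-\alpha_s$ be the mass of agents with cue $s$ in high–high pairs. Let $w_s(1-p)(1-P_s)-\beta_s$ be their mass in low–low pairs. Then $\sum_s\alpha_s=\sum_s\beta_s=t$, and the gain at cue $s$ is $\beta_s-\gamma\alpha_s$. Nonnegativity of masses and gains gives

$$\alpha_s\le w_spP_s,\qquad \gamma\alpha_s\le\beta_s\le w_s(1-p)(1-P_s).\tag{4}$$

Summing over $s$ shows $t\le t^*$.

Conversely, choose $0\le\alpha_s\le w_s\min\{pP_s,(1-p)(1-P_s)/\gamma\}$ with sum $t^*$. Since $\gamma t^*\le t^*\le(1-p)^2$, there are $\beta_s$ satisfying (4) with sum $t^*$. Pair the indicated high agents among themselves, and do the same for the indicated low agents. A mass $p(1-p)+t^*$ of each ability remains, and these agents form mixed pairs. ∎

For example, if an unseen cue reports ability correctly with probability $\psi\ge1/2$, the first-best survives exactly up to $\psi=1/(1+\gamma)$. With visible cues, the gain is positive unless every agent is certain of her ability.

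Part (ii) is the model proposed in [1, Section 6], in which each agent privately knows her own cluster. The authors expected the principal to beat *Cluster First Best*, which matches optimally within each cluster, even asymptotically. When all $P_s$ lie on one side of $1/2$, that rule is already asymptotically first-best. In every other case they were right.

**Corollary 2.** In Theorem 4(ii), suppose some $P_s$ is above $1/2$ and some is below. Then the optimal scheme exceeds the welfare of Cluster First Best by $\Omega(n)$.

The proof is in Appendix C.

## 7 Discussion

Self-awareness constrains the principal, but in clustered populations it silences her only when utility is a weighted mean. Her own information need not be precise either. Suppose she privately sees only independent test scores, independent of the cues given the types, whose likelihood matrix has rank $|\Theta|$. Then every function of the types has an unbiased estimator that depends linearly on the function. Substituting these estimators in the signal probabilities of Theorems 1 and 2, with smaller $\varepsilon$, reproduces both schemes.

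Three questions remain open. First, for $a\ge3$, some utilities are neither weighted means nor irreducible. Theorem 1 gives them a positive gain, but we do not know whether a linear gain is always possible. Second, Theorem 3 does not identify the optimal stable scheme for larger teams of privately informed agents. Third, our positive results do not address blocking with inference as in [7,8], where even the stability of the baseline must be re-examined. Proposition 1 holds under any notion of stability.

## A Proof of Lemma 3

The scheme runs independently in each cluster, with the same $\varepsilon$. Fix a cluster $N$ with prior $\mu$ and $ra$ agents, where $r\ge2$.

**Construction.** Let $h=H/\mu^{\otimes a}$, and let $E_j$ integrate out coordinate $j$ under $\mu$. Expanding $\prod_j(E_j+(\mathrm{Id}-E_j))h$ gives Hoeffding's decomposition

$$h(\theta_1,\dots,\theta_a)=\sum_{I\subseteq[a]}h_{|I|}(\theta_I).$$

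Each $h_d$ is symmetric and has mean zero in each of its arguments separately. Because the one-coordinate marginals of $H$ vanish, $h_0=h_1=0$.

Let $\Sigma$ be the set of ordered partitions $\sigma=(T_1,\dots,T_r)$ of $N$ into teams. Give each $j\in T_k$ the *level* $z_\sigma(j)=(r+1)/2-k$.

For $I\subseteq N$, let $\chi_\sigma(I)$ indicate that $I$ lies within one team. Its average over $\Sigma$ depends only on $d=|I|$; call it $\rho_d$. Since $r\ge2$, we have $\rho_d<1$ for $d\ge2$.

With $f=x-\mathbb E_\mu x$, define

$$A_\sigma=\sum_{j\in N}z_\sigma(j)f(\theta_j),\qquad B_\sigma=\sum_{\substack{I\subseteq N\\2\le|I|\le a}}\frac{\chi_\sigma(I)-\rho_{|I|}}{1-\rho_{|I|}}\,h_{|I|}(\theta_I).$$

The principal announces $\sigma$ with probability

$$\frac{1+\sqrt\varepsilon A_\sigma+\varepsilon B_\sigma}{|\Sigma|}.$$

For each type profile, $A_\sigma$ and $B_\sigma$ average to zero over $\Sigma$. These numbers therefore sum to one, and they are positive for small $\varepsilon$.

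For each $\sigma$, both $A_\sigma$ and $B_\sigma$ have prior mean zero. So $\sigma$ is uniform, and the posterior has density $1+\sqrt\varepsilon A_\sigma+\varepsilon B_\sigma$ relative to the prior. For a coalition $T\subseteq N$, the posterior density of $\theta_T$ is

$$1+\sqrt\varepsilon\sum_{j\in T}z_\sigma(j)f(\theta_j)+\varepsilon\,\mathbb E[B_\sigma\mid\theta_T],$$

where the expectation is under the prior. Only the terms of $B_\sigma$ with $I\subseteq T$ survive. If $T$ is a recommended team, they all have coefficient one, and $\mathbb E[B_\sigma\mid\theta_T]=h(\theta_T)$.

**Payoffs.** Insert this density into (2). The constant term gives $w_i(s)U_i^\emptyset(s)$. All members of $i$'s team have level $z_\sigma(i)$, so the second term is a fixed multiple of $z_\sigma(i)$ and averages to zero over $\sigma$. The third term gives $\varepsilon G_s(H)$, as required.

**Stability.** List all recommended teams by cluster, strongest first, and within each cluster by decreasing level.

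*Claim.* Let $\varepsilon$ be small, let $T$ be a recommended team, and let $i\in T$. Let $R\ne T$ be a coalition that contains $i$ and is drawn from $T$ and later teams. Then $V_i(T\mid\sigma,s)>V_i(R\mid\sigma,s)$ for every $s$.

The two values have the same positive denominator in (1), so we compare numerators.

Suppose $R$ contains an agent from a weaker cluster. At $\varepsilon=0$ the inequality is strict, by stochastic dominance and strict monotonicity of $u$. It persists for small $\varepsilon$.

Otherwise $R$ lies in $i$'s cluster, and the numerators differ by

$$\sqrt\varepsilon\,b_s\Big(\sum_{j\in T\setminus\{i\}}z_\sigma(j)-\sum_{j\in R\setminus\{i\}}z_\sigma(j)\Big)+O(\varepsilon),\qquad b_s=\mathbb E_{\mu^{\otimes a}}\big[\ell_s(\theta_1)f(\theta_2)u(\theta)\big].$$

The bracket is at least $1$, since $R$ has a member of lower level and none of higher level. With the other coordinates fixed, $f$ and $u$ are strictly increasing functions of the nonconstant variable $x(\theta_2)$. Their covariance is positive, so $b_s>0$. The difference is therefore positive for small $\varepsilon$. There are finitely many comparisons, which proves the claim.

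Now take any coalition that is not recommended, and choose a member from the earliest team it meets. By the claim she refuses to join it, whatever her cue. So the recommendation is stable.

Finally, take any other partition, and let $T$ be the first recommended team missing from it. Each member of $T$ is placed in a different coalition drawn from $T$ and later teams. By the claim, $T$ blocks. ∎

## B Proof of Theorem 3

**Reduction to a small program.** Let $\Pi_n\subseteq\Pi$ be the set of team laws of all schemes. Averaging (2) over agents shows that the team law of a Pareto improving scheme satisfies the constraints of (3). The objective of (3) is its gain per agent.

The *census* $z$ of a partition counts its teams of each multiset of types. For fixed $\Theta$ and $a$ there are polynomially many censuses. Each determines a team law $\pi_z$ and a histogram of types in the population. If a scheme produces census $z$ with probability $y_z$, then its team law is $\sum_zy_z\pi_z$, and

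$$y\ge0,\qquad\sum_{z\text{ with histogram }\nu}y_z=\mathbb P[\nu]\quad\text{for every histogram }\nu.$$

Conversely, any such $y$ defines a scheme. On observing histogram $\nu$, draw a census $z$ with that histogram with probability $y_z/\mathbb P[\nu]$. Lay out the teams it prescribes, and assign the agents of each type to their places uniformly at random. Announce only the unordered partition $M$.

The joint law of $(\theta,M)$ is then invariant under permutations of the agents. Hence, given any $M$, each team has law $\sum_zy_z\pi_z$ and each agent has marginal $\mu$. If this team law satisfies the constraints of (3), participation holds after every signal.

Thus $\Pi_n$ is a polytope, and $\Gamma_n$ is the value of (3) with $\Pi_n$ in place of $\Pi$. This is a linear program in $y$ of polynomial size. Fix an optimal $y$ and the symmetric scheme it defines.

**Part (i).** Clearly $\Gamma_n\le\Gamma$. For the lower bound, take $\pi\in\Pi$. Let $\hat\mu$ be the empirical type distribution and let $\tau=\min_\theta\hat\mu(\theta)/\mu(\theta)\le1$.

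For each multiset $J$ of $a$ types, form $\lfloor\tau\pi(J)n/a\rfloor$ teams of composition $J$, where $\pi(J)$ is the probability of that multiset. This uses at most $\tau n\mu(\theta)\le n\hat\mu(\theta)$ agents of each type $\theta$. Group the rest arbitrarily. Since

$$\mathbb E[1-\tau]\le\sum_\theta\frac{\mathbb E|\hat\mu(\theta)-\mu(\theta)|}{\mu(\theta)}=O(n^{-1/2}),$$

every point of $\Pi$ is within Euclidean distance $\delta_n=O(n^{-1/2})$ of $\Pi_n$.

Translate both sets by $-\mu^{\otimes a}$, and let $F$ and $F_n$ be their support functions on the space of directions. By full support, the translate of $\Pi$ contains a ball of some radius $\zeta>0$ about the origin. Hence

$$F_n(v)\ge F(v)-\delta_n\|v\|\ge(1-\delta_n/\zeta)F(v).$$

When $\delta_n<\zeta$, convexity gives $\mu^{\otimes a}+(1-\delta_n/\zeta)(\pi-\mu^{\otimes a})\in\Pi_n$ for every $\pi\in\Pi$. This contraction multiplies every gain by $1-\delta_n/\zeta$, so it preserves the constraints of (3). Therefore $\Gamma_n\ge(1-\delta_n/\zeta)\Gamma$.

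**Part (ii).** The case $n=2$ is trivial, so let $n\ge4$ and fix $i$ and $s$. By symmetry, $\mathbb E[\ell_s(\theta_i)u(\theta_i,\theta_j)\mid M]$ takes one value $v$ when $j$ is $i$'s partner and one value $v'$ otherwise. Neither depends on $M$. Let $v^0$ be its prior mean. Summing over $j\ne i$ and averaging over $M$ gives

$$v+(n-2)v'=(n-1)v^0.$$

Participation says $v\ge v^0$, so $v'\le v^0\le v$. No agent, at any cue, strictly prefers another partner.

**Part (iii).** Suppose that after some $M$, every member of a coalition $R$ strictly prefers $R$ at every cue. Let $R$ meet $d$ teams, in $k_1,\dots,k_d$ agents.

Number the teams of $M$ cyclically, and cut each into pieces of sizes $k_1,\dots,k_d$. For each index $t$, let $R_t$ be the union over $j$ of piece $j$ of team $t+j$. Since $d\le n/a$, these pieces come from distinct teams. The $R_t$ form a partition, and each is the image of $R$ under a permutation preserving $M$.

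Regroup every announced partition in this way. By symmetry, the new team law is the symmetrized law of $\theta_R$ given $M$. It lies in $\Pi_n$ and has a strictly larger gain at every cue, contradicting optimality.

For self-agnostic agents there is only one cue, so this conclusion is stability. The single constraint in (3) then says only that the objective is nonnegative, so $\Gamma_n$ is the first-best gain. ∎

## C Auxiliary Proofs

**Proof of Lemma 1.** Let $u_\lambda=\sum_r\varphi(\theta_r)$ and put $q(\theta)=u(\theta,\dots,\theta)$. Evaluating on homogeneous teams gives $\varphi=\lambda q$.

Take types $\theta,\theta'$ of different ability. The number $v=u(\theta',\theta,\dots,\theta)$ lies strictly between $q(\theta)$ and $q(\theta')$, and additivity gives

$$\lambda(\theta')\big(q(\theta')-v\big)=(a-1)\lambda(\theta)\big(v-q(\theta)\big).$$

So $\lambda(\theta')$ is a positive multiple of $\lambda(\theta)$, and the multiple depends only on $u$ and the two abilities. At least two abilities occur. Hence $\lambda$ is positive everywhere, depends only on ability, and is determined up to scale. Dividing $u_\lambda$ by $\sum_r\lambda(\theta_r)$ gives Definition 3. ∎

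**Proof of Lemma 2.** We use two theorems of the alternative [14, Section 7.8]. Let $G$ be a linear map from a finite-dimensional real vector space to $\mathbb R^S$.

- *Stiemke's theorem:* the image of $G$ contains a nonzero nonnegative vector if and only if no strictly positive $c$ is orthogonal to the image.
- *Gordan's theorem:* the image contains a strictly positive vector if and only if no nonzero $c\ge0$ is orthogonal to the image.

For $\lambda=\sum_sc_s\ell_s$ and symmetric $H$,

$$\sum_sc_sG_s(H)=\frac1a\sum_\theta H(\theta)u_\lambda(\theta).\tag{5}$$

Within the symmetric functions, the directions are by definition the orthogonal complement of the additive functions. So $c$ is orthogonal to all gain vectors exactly when $u_\lambda$ is additive. For nonzero $c\ge0$, Lemma 1 shows that this holds exactly when $u$ is a weighted mean with weight $\lambda$. Stiemke's theorem now gives (i), and Gordan's gives (ii). ∎

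**Proof of Proposition 2.** (i) A symmetric function of the form $\varphi_1(\theta_1)+\varphi_2(\theta_2)$ is additive, with $\varphi=(\varphi_1+\varphi_2)/2$. Apply Lemma 1.

(ii) Let $X$ be the set of abilities, and suppose $\lambda$ witnesses that $u$ is not irreducible. Keep one type of each ability, including one at which $\lambda$ is positive. This gives a nonzero $\lambda\in\mathbb R^X$ for which $u_\lambda$, on $X^a$, is a sum of functions omitting an argument. Hence, for all $y,z\in X^a$,

$$\sum_{I\subseteq[a]}(-1)^{|I|}\,u_\lambda(z_I,y_{[a]\setminus I})=0.$$

This is a linear system in $\lambda$ whose coefficients are linear in $u$. It suffices to find one symmetric $u$, increasing or not, for which it has full column rank. Some maximal minor is then a nonzero polynomial in $u$, and its zero set has measure zero.

Let $u$ be the indicator that all abilities are equal. Given $x\in X$, choose $x',x''$ so that the three are distinct. Take $y=(x,\dots,x)$ and $z=(x',x'',\dots,x'')$. Only the term $I=\emptyset$ survives, and the equation reads $a\lambda(x)=0$. So the system has full column rank. ∎

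**Proof of Corollary 2.** Welfare per agent is an increasing affine function of the expected fraction of mixed pairs. Under Cluster First Best this fraction tends to $2\,\mathbb E\min\{P,1-P\}$. Under the optimal scheme it tends to $2(p(1-p)+t^*)$. We show that the second limit is strictly larger.

If $t^*$ equals $p^2$ or $(1-p)^2$, then $p(1-p)+t^*$ equals $p$ or $1-p$. Both exceed $\mathbb E\min\{P,1-P\}$, because $P$ takes values on both sides of $1/2$.

Otherwise, let $D$ be the event $\gamma pP\le(1-p)(1-P)$, and put

$$A=\mathbb E[P\mathbf 1_D],\qquad B=\mathbb E[(1-P)\mathbf 1_{D^c}].$$

Then $t^*=pA+(1-p)B/\gamma$ and $0<\mathbb P[D]<1$. Since $D$ is the event that $P$ is at most a threshold, $A<p\,\mathbb P[D]$ and $B<(1-p)\,\mathbb P[D^c]$. Thus $(1-p)A+pB<p(1-p)$, and

$$\mathbb E\min\{P,1-P\}\le A+B<p(1-p)+pA+(1-p)B\le p(1-p)+t^*.\qquad∎$$
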